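# Optimal measurement rates for compressed sensing with arbitrary priors via measure-approximate neighbours

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the recovery of a signal, drawn from an arbitrary prior, from noisy Gaussian measurements. The known upper and lower bounds on the number of measurements, due to Jalal, Karmalkar, Dimakis and Price, differ by the logarithm of the signal-to-noise ratio. We close this gap. Adapting the measure-approximate neighbours of Reeve and Brown, we show that the answer is the exponent at which the prior mass of a ball around the signal grows with its radius. For accuracies at or above the noise level, our bounds agree to within a factor $1\pm\epsilon$, allowing a constant factor in the accuracy. The rate is attained by a nearest neighbour search over samples from an approximate prior. For recovery at the noise level, no Lipschitz encoder improves upon it.

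## 1. Introduction

Compressed sensing recovers a high-dimensional signal from a few random projections. Its classical theory assumes sparsity (Candès et al. (2006)), which Bora et al. (2017) replaced by membership of the range of a generative network. Modern generative models often have full support, so their structure lies in how they distribute mass. This led Jalal et al. (2021) to ask for a characterisation of the number of measurements required by each prior.

Their answer is given in terms of a covering number. The upper and lower bounds differ by a factor $\log(1+R^2/\sigma^2)$, where $R$ is the radius of the support and $\sigma$ is the noise level. Thus the gap diverges as the noise vanishes, and the lower bound says nothing for unbounded priors. As we shall see, either bound can be off by the whole of this factor.

We obtain matching bounds by borrowing an idea from classification. Reeve and Brown (2017) judge a neighbour found through a random projection by the probability mass of the ball that it spans. We show that these masses determine how many projections are needed. Our contributions are as follows.

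- We determine the number of Gaussian measurements required by every prior, with no assumption on its support, moments or dimension (Section 4);
- We show that this number suffices for a nearest neighbour decoder which sees only samples from an approximate prior and tolerates adversarial noise (Section 5);
- We prove that, for recovery at the noise level, Gaussian measurements match every Lipschitz encoder, including non-linear encoders fitted to the prior (Section 6).

Sections 2 and 3 give the background. Complete proofs are in Appendices A to D.

## 2. Background I: Compressed sensing with a prior

### 2.1. The recovery problem

Let $\mu$ be a Borel probability measure on $\mathbb R^d$. We write $B(x,r)$ for the closed Euclidean ball and $V_x(r)=\mu(B(x,r))$ for its mass. Given a noise level $\sigma\ge0$, we observe $A$ and
$$Y=AX+\xi .$$
Here $X\sim\mu$, the matrix $A\in\mathbb R^{m\times d}$ has independent $N(0,1/m)$ entries, $\xi\sim N(0,(\sigma^2/m)I_m)$, and the three are independent.

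An estimator $\hat X$ is a possibly randomised function of $(A,Y)$. We let $m^*(\eta,\delta)$ denote the least $m\ge1$ for which some estimator satisfies $\mathbb P[\|\hat X-X\|>\eta]\le\delta$. Multiplying $A$ and $Y$ by $\sqrt m$ shows that additional measurements never hurt.

### 2.2. Covering number bounds

Let $\mathrm{Cov}_{\eta,\delta}$ be the least number of balls of radius $\eta$ whose union has mass at least $1-\delta$.

**Theorem 1 (Jalal et al. (2021))** *Take $\delta<0.1$. With $m\ge C\log \mathrm{Cov}_{\eta,\delta}$, for an absolute constant $C$, posterior sampling has error $O(\eta+\sigma)$ with probability at least $1-2\delta-O(e^{-\Omega(m)})$. If $\mu$ is supported on a ball of radius $R$, then*
$$m^*(\eta,\delta)\ge\frac{0.15\,\big(\log \mathrm{Cov}_{3\eta,4\delta}+\log 6\delta-O(1)\big)}{\log(1+R^2/\sigma^2)}.$$

The two bounds refer to accuracies which differ by a constant factor, as will ours. Jalal et al. also give a lower bound for arbitrary matrices, which loses a similar logarithm. Later work treats other measurement operators through the same covering number (Adcock and Huang (2025); Rowbottom et al. (2026); Ma et al. (2026)). Sharp thresholds are known asymptotically for signals with independent coordinates (Wu and Verdú (2012); Reeves and Pfister (2016); Luneau et al. (2020)).

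## 3. Background II: Approximate neighbours and random projections

### 3.1. Measure-approximate neighbours

Suppose that the true neighbours of $x$ lie within distance $\rho$ and a search returns points within distance $r$. Reeve and Brown (2017) call these points *$\omega$ measure-approximate* if $V_x(r)\le\omega V_x(\rho)$. Their classification bounds depend on the search only through $\omega$. For a regular measure on a compact $\gamma$-dimensional manifold, their Lemma D.2 gives
$$V_x(\theta\rho)\le C\theta^\gamma\, V_x(\rho)\qquad(x\in\operatorname{supp}\mu,\ \rho>0,\ \theta\ge1).\tag{1}$$
They choose a projection which is bi-Lipschitz on the support, and use (1) to bound $\omega$.

We shall go in the opposite direction. A projection to $m$ dimensions brings a point at distance $r$ to within distance $\rho$ with probability roughly $(\rho/r)^m$. Such points outnumber the true neighbours by a factor $\omega$. This suggests a threshold at $m\approx\log\omega/\log(r/\rho)$.

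### 3.2. Related techniques

Ratios of prior masses appear in upper and lower bounds for posterior contraction (Ghosal et al. (2000); Castillo (2008)). Summing contraction probabilities over shells is standard for random projections (Indyk and Naor (2007)), and similar kernels define the dimension profiles of Falconer and Howroyd (1997). The comparison with a reference density in Lemma A.2 follows Barron (1985). The index penalty in Section 5 is modelled on the Poisson functional representation of Li and El Gamal (2018).

### 3.3. Motivating questions

Is the threshold suggested in Section 3.1 correct for every prior, even when the relevant radii vary with the signal? Can it be attained without exact knowledge of the prior? Can an encoder designed for the prior do better?

## 4. Optimal measurement rates for arbitrary priors

Fix an accuracy $\eta>0$ and a factor $\kappa\ge8$, and let $\ell(r)=\frac12\log(\sigma^2+r^2)$.

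**Definition 4.1 (Growth exponent)** *For $x\in\operatorname{supp}\mu$ let*
$$D(x)=\inf_{0<\rho\le\eta}\ \sup_{r\ge\kappa\eta}\ \frac{\log\big(V_x(r)/V_x(\rho)\big)}{\ell(r)-\ell(\rho)}.$$
*Let $D_\delta=\min\{q\ge0:\mu(D>q)\le\delta\}$ be its upper $\delta$-quantile.*

By monotonicity and right-continuity of $V_x$, the radii may be restricted to a countable set, so $D$ is Borel. We also define
$$g=\ell(\kappa\eta)-\ell(\eta),\qquad \Lambda=\Big(\max\Big\{\frac16,\ 1-\frac{\log4}{g}\Big\}\Big)^{-1}.$$
We always have $\Lambda\le6$. If $\sigma\le\eta$ then $g\ge\log(\kappa/\sqrt2)$, so $\Lambda=1+O(1/\log\kappa)$.

**Theorem 2** *Take any prior $\mu$, any $\sigma\ge0$, $m\ge1$ and $\epsilon\in(0,1)$. Let $\Delta_m=(4/\epsilon)e^{-\epsilon mg/36}$ and*
$$G=\{x:\Lambda D(x)<(1-\epsilon)m\},\qquad F=\{x:D(x)>(1+\epsilon)\Lambda m\}.$$

*(1) Some estimator satisfies $\mathbb P[X\in G,\ \|\hat X-X\|>\kappa\eta]\le\Delta_m$.*

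*(2) Every estimator satisfies $\mathbb P[X\in F,\ \|\hat X-X\|<\eta/2]\le\Delta_m$.*

*Moreover, for $\sigma>0$, the error of posterior sampling exceeds $\kappa\eta$ with probability at most $2(1-\mu(G))+\Delta_m^2$.*

Part (2) is a strong converse: an estimator fails on almost all of the signals whose exponent is too large.

**Corollary 3** *(1) Given $\epsilon,\delta'\in(0,1)$ there exists $\kappa_0=(2/(\epsilon\delta'))^{O(1/\epsilon)}$ such that, for all $\kappa\ge\kappa_0$, all priors, all $\sigma\le\eta$ and all $\delta\in(\delta',1)$,*
$$m^*(\kappa\eta,\delta+\delta')\le(1+\epsilon)D_\delta+1,\qquad m^*(\eta/3,\delta-\delta')\ge(1-\epsilon)D_\delta .$$

*(2) Take $\kappa=8$, any $\sigma\geq 0$ and $\delta\in(0,1)$, and let $m_0=\lceil72\log(16/\delta)/g\rceil$. Then*
$$m^*(8\eta,2\delta)\le12D_\delta+m_0,\qquad m^*(\eta/3,\delta/2)\ge D_\delta/9-m_0 .$$

For $\sigma\le\eta$ we have $m_0=O(\log(2/\delta))$. To compare with Theorem 1, suppose that the support has diameter at most $R$, where $R\ge\kappa\eta$. Then Definition 4.1 gives
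$$\frac{2\log(1/V_x(\eta))}{\log(1+R^2/\sigma^2)}\le D(x)\le\frac{\log(1/V_x(\eta))}{g}.$$
The two sides are pointwise counterparts of the two covering number bounds. The following example shows that both extremes occur.

**Example:** Suppose first that $\mu$ is a regular measure on a $\gamma$-dimensional manifold and $\eta=\sigma$. By (1), $D\le\gamma+O(1/\log\kappa)$. Hence $\gamma+1$ measurements give error at most $\kappa\sigma$ with probability $0.99$, for a constant $\kappa$ independent of $\sigma$.

Now let $\sigma$ be small and let $\mu$ be uniform on two clusters at distance one. Each cluster has $N=\lceil\sigma^{-\gamma}\rceil$ points at pairwise distance $3\kappa^2\sigma$. With $\eta=3\kappa\sigma$ we get $D\ge2\log N/\log(1+9\kappa^4)$, so error $\kappa\sigma$ requires $\Omega(\log(1/\sigma))$ measurements. Yet both priors have radius of order one, and both have log-covering numbers of order $\gamma\log(1/\sigma)$ at radii between $\sigma$ and $\kappa\sigma$.

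Both parts of Theorem 2 follow by locating a posterior sample. The posterior weight at distance $r$ from the signal behaves like $V_X(r)e^{-m\ell(r)}$. We bound these weights from above using the symmetry between the signal and the sample (Lemma A.1). We bound their total from below, at any chosen radius, by comparison with a smoothed law for $Y$ (Lemma A.2). On $G$ a small radius dominates, so the sample is near the signal. On $F$ a large radius dominates, so the posterior is too spread out for any estimator to succeed. The dominant radius depends on the signal, and the slack $\epsilon$ makes the sum over its possible values geometric. The details are in Appendices A and B.

## 5. The nearest neighbour decoder

Suppose that we only have independent samples $X_1,X_2,\dots$ from a model $\nu$ of the prior, independent of $(X,A)$. Given $\epsilon\in(0,1/4)$, the decoder proceeds as follows:

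1. Project each sample, obtaining $AX_n$;
2. Give it the score $S_n=n\,(2\sigma+\|Y-AX_n\|)^{(1-\epsilon)m}$;
3. Return a sample $\hat X$ of least score.

For $\sigma>0$ the search terminates, since $S_n\ge n(2\sigma)^{(1-\epsilon)m}$. The first sample in a ball of mass $p$ has index about $1/p$. The factor $n$ therefore lets the decoder compare the masses of balls without estimating them, and without knowing $\eta$.

**Theorem 4** *Take $0<\sigma\le\eta$. Suppose that $\mu$ and $\nu$ have a coupling under which the two points are within distance $\sigma$ with probability at least $1-\delta_0$. Let $Y$ be any observation, possibly adversarial, with $\|Y-AX\|\le2\sigma$. Then*
$$\mathbb P\big[D(X)<(1-4\epsilon)m,\ \|\hat X-X\|>\kappa\eta\big]\le\delta_0+\frac7\epsilon\big(200\,\kappa^{-\epsilon}\big)^{m/2}.$$

Here $D$ is the exponent of the true prior $\mu$. The coupling exists whenever $W_p(\mu,\nu)\le\sigma\delta_0^{1/p}$, which is the form of mismatch allowed by Jalal et al. (2021). Gaussian noise satisfies $\|\xi\|\le2\sigma$ with probability at least $1-e^{-m/2}$. The proof is in Appendix C.

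## 6. Lower bounds for general encoders

**Definition 6.1 (Stable encoder)** *For $L\ge1$, a jointly measurable random map $f:\mathbb R^d\to\mathbb R^k$ is $L$-stable if $\mathbb E\|f(x)-f(x')\|^2\le L^2\|x-x'\|^2$ for all $x,x'$.*

This includes every random matrix with $\mathbb E[A^TA]=I$, and every $L$-Lipschitz map, however it was fitted to $\mu$.

**Theorem 5** *Take $\sigma\le\eta$ and $\epsilon>0$. Let $f$ be $L$-stable and $\xi\sim N(0,(\eta^2/k)I_k)$, with $f,X,\xi$ independent. Every estimator based on $(f,f(X)+\xi)$ satisfies*
$$\mathbb P\big[D(X)>(1+\epsilon)k,\ \|\hat X-X\|\le\eta/2\big]\le8L\,(1+6/\epsilon)^{1/2}(\kappa/2)^{-\epsilon/8}.$$

Other noise levels for the encoder are covered by rescaling $f$.

**Corollary 6** *Suppose that some such encoder and estimator have error at most $\eta/2$ with probability at least $1-\delta$. Then, for all $\sigma\le\eta$ and $\epsilon,\delta'\in(0,1)$,*
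$$m^*(8\eta,4\delta)=O\big(k\log(2L/\delta)\big),\qquad m^*(\kappa\eta,\delta+\delta')\le(1+\epsilon)k+1,$$
*where $\kappa=(2L/(\epsilon\delta'))^{O(1/\epsilon)}$.*

This removes the dependence on $R/\sigma$ from the comparison between Gaussian and arbitrary matrices in Jalal et al. (2021), and extends it to non-linear encoders. The proofs are in Appendix D.

## 7. Discussion

The growth exponent characterises the number of Gaussian measurements required by each prior. As in earlier work, the characterisation allows a constant factor in the accuracy, and this factor grows as $\epsilon\to0$. Below the noise level our bounds match only up to absolute constants and the additive term $m_0$. We make no claim of computational efficiency, since the decoder of Section 5 may inspect exponentially many samples. It would be interesting to find the corresponding exponent for Fourier and one-bit measurements.

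## Appendix A. The posterior and the mass of balls

In this section $\sigma>0$. Let
$$t(r)=\frac m2\log(1+r^2/\sigma^2)=m\big(\ell(r)-\ell(0)\big),$$
an increasing bijection of $[0,\infty)$. Let $\varphi$ be the density of $\xi$ and let $p(y)=\int\varphi(y-Ax)\,\mu(dx)$. The posterior is $\pi(dx)=\varphi(Y-Ax)\mu(dx)/p(Y)$.

Draw $X'\sim\pi$, so that $X$ and $X'$ are independent with law $\pi$ given $(A,Y)$. Define
$$Z=\frac{p(Y)}{\varphi(Y-AX)},\qquad O=\{\varphi(Y-AX')\le\varphi(Y-AX)\}.$$

**Lemma A.1** *For every Borel function $h\ge0$,*
$$\mathbb E\big[h(X,X')\,Z\,\mathbb 1_O\big]\le\iint h(x,x')\,e^{-t(\|x-x'\|/2)}\,\mu(dx)\mu(dx').$$

**Proof** Given $A$, the triple $(X,X',Y)$ has density $\varphi(y-Ax)\varphi(y-Ax')/p(y)$ with respect to $\mu(dx)\mu(dx')dy$. Multiplying by $Z$ leaves $\varphi(y-Ax')$. On $O$ this is at most $\sqrt{\varphi(y-Ax)\varphi(y-Ax')}$.

With $v=x-x'$, the integral of this square root over $y$ is $\exp(-m\|Av\|^2/(8\sigma^2))$. Since $m\|Av\|^2\sim\|v\|^2\chi^2_m$, its expectation over $A$ is $(1+\|v\|^2/(4\sigma^2))^{-m/2}=e^{-t(\|v\|/2)}$. ∎

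**Lemma A.2** *For every $\rho>0$, the variable $W=V_X(\rho)e^{-t(2\rho)}/Z$ satisfies $\mathbb E\sqrt W\le1$.*

**Proof** Let $\psi$ be the density of $N(0,(s^2/m)I_m)$, where $s^2=\sigma^2+2\rho^2$. Let $\tilde p(y)=\int\psi(y-Ax)\mu(dx)$, and write
$$W=\frac{\tilde p(Y)}{p(Y)}\cdot\frac{V_X(\rho)\,\varphi(\xi)\,e^{-t(2\rho)}}{\tilde p(Y)}.$$
The first factor has mean one. By the Cauchy–Schwarz inequality it suffices to show that the second has mean at most one.

Restrict the integral defining $\tilde p(Y)$ to $B(X,\rho)$. By Jensen's inequality, $V_X(\rho)/\tilde p(Y)$ is at most the $\mu$-average of $1/\psi(\xi+A(X-x'))$ over $x'\in B(X,\rho)$. For fixed $\xi$ and $\|v\|\le\rho$, a Gaussian integral gives
$$\mathbb E_A\frac{\varphi(\xi)}{\psi(\xi+Av)}=\Big(\frac{s^4}{\sigma^2(s^2-\|v\|^2)}\Big)^{m/2}\exp\Big(\frac{m\|\xi\|^2}{2(s^2-\|v\|^2)}-\frac{m\|\xi\|^2}{2\sigma^2}\Big).$$
Since $s^2-\|v\|^2\ge\sigma^2+\rho^2$, the exponential is at most one. Since $s^4\le(\sigma^2+\rho^2)(\sigma^2+4\rho^2)$, the prefactor is at most $e^{t(2\rho)}$. ∎

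**Proposition A.3** *Let $T\subset(\operatorname{supp}\mu)^2$ be a symmetric Borel set with sections $T_x$. Let $(E_j)$ be countably many Borel subsets of $\operatorname{supp}\mu$ which cover $\{x:T_x\neq\emptyset\}$. Suppose that there are $\rho_j,b_j>0$ with*
$$\int_{T_x}e^{-t(\|x-x'\|/2)}\mu(dx')\le b_j\,V_x(\rho_j)\,e^{-t(2\rho_j)}\qquad(x\in E_j).$$
*Then $\mathbb P[(X,X')\in T]\le2\sum_jb_j^{1/3}$.*

**Proof** Let $H_j=\{(X,X')\in T,\ X\in E_j\}\cap O$. Exchanging $X$ and $X'$ shows that $\mathbb P[(X,X')\in T]\le2\sum_j\mathbb P[H_j]$. Let $W_j$ be the variable of Lemma A.2 at radius $\rho_j$. Lemma A.1 and the hypothesis give $\mathbb E[\mathbb 1_{H_j}/W_j]\le b_j$. By Hölder's inequality,
$$\mathbb P[H_j]\le\big(\mathbb E[\mathbb 1_{H_j}/W_j]\big)^{1/3}\big(\mathbb E\sqrt{W_j}\big)^{2/3}\le b_j^{1/3}.\qquad∎$$

## Appendix B. Upper and lower bounds for Gaussian measurements

**Lemma B.1** *For $0<\rho\le\eta$ and $r\ge\kappa\eta$,*
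$$\ell(r)-\ell(\rho)\le\Lambda\big(\ell(r/2)-\ell(2\rho)\big),\qquad \ell(2r)-\ell(\rho/2)\le\Lambda\big(\ell(r)-\ell(\rho)\big).$$

**Proof** Let $w(s)=\ell(2s)-\ell(s)=\int_1^2s^2u/(\sigma^2+s^2u^2)\,du$. This function is non-decreasing, is at most $\log2$, and satisfies $w(2s)\le4w(s)$. Put $J=\ell(r)-\ell(\rho)\ge g$ and $I=\ell(r/2)-\ell(2\rho)$.

We have $J=I+w(\rho)+w(r/2)$. Since $2\rho\le r/4$, we have $I\ge w(r/4)$, and so $J\le6I$. In addition, $I\ge J-\log4\ge(1-\log4/g)J$. This proves the first claim.

For the second, $\ell(2r)-\ell(\rho/2)=J+w(r)+w(\rho/2)$. This is at most $J+5w(r/2)\le6J$. It is also at most $(1+\log4/g)J$, and $1+u\le1/(1-u)$ for $u\in(0,1)$. ∎

We first prove Theorem 2 for $\sigma>0$. We shall use $\sum_{j\ge0}e^{-\epsilon j/3}\le4/\epsilon$.

**Proof of Theorem 2 (1)** Let $T=\{(x,x')\in G^2:\|x-x'\|>\kappa\eta\}$. Put $a=t(2\eta)$ and $a'=t(\kappa\eta/2)$, so that $a'-a\ge mg/6$ by Lemma B.1. For integers $0\le j<a$, define $\rho_j$ by $t(2\rho_j)=a-j$.

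Take $x\in G$. By Definition 4.1 and Lemma B.1, there exists $\rho\in(0,\eta]$ such that
$$V_x(r)\le V_x(\rho)\,e^{(1-\epsilon)(t(r/2)-t(2\rho))}\qquad(r\ge\kappa\eta).$$
With $j=\lfloor a-t(2\rho)\rfloor$ we have $\rho\le\rho_j$ and $t(2\rho)>a-j-1$. Hence
$$V_x(r)\le e\,V_x(\rho_j)\,e^{(1-\epsilon)(t(r/2)-a+j)}\qquad(r\ge\kappa\eta).\tag{2}$$
Let $E_j$ be the set of $x\in G$ satisfying (2). Writing $e^{-t}=\int_t^\infty e^{-u}du$, we obtain for $x\in E_j$
$$\int_{T_x}e^{-t(\|x-x'\|/2)}\mu(dx')\le e\,V_x(\rho_j)\int_{a'}^\infty e^{-u+(1-\epsilon)(u-a+j)}du=b_jV_x(\rho_j)e^{-t(2\rho_j)},$$
where $b_j=(e/\epsilon)e^{-\epsilon(a'-a+j)}$. Proposition A.3 gives
$$\mathbb P[(X,X')\in T]\le12\,\epsilon^{-4/3}e^{-\epsilon mg/18}\le\tfrac34\Delta_m^2.\tag{3}$$
As $X$ and $X'$ both have law $\mu$, the claim about posterior sampling follows.

Now draw $\hat X$ from $\pi$ conditioned on $G$, choosing it arbitrarily if $\pi(G)=0$. Given $(A,Y)$, the event in part (1) has probability zero if $\pi(G)=0$. Otherwise its probability is $\pi^{\otimes2}(T)/\pi(G)$, which is at most $\sqrt{\pi^{\otimes2}(T)}$ because $\pi^{\otimes2}(T)\le\pi(G)^2$. Jensen's inequality and (3) bound the unconditional probability by $(\sqrt3/2)\Delta_m$. ∎

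**Proof of Theorem 2 (2)** Let $T=\{(x,x')\in F^2:\|x-x'\|\le\eta\}$. This time put $a=t(\eta/2)$ and $a'=t(2\kappa\eta)$, so that $a'-a\ge mg$. For $j\ge0$, define $\rho_j$ by $t(2\rho_j)=a'+j+1$.

Take $x\in F$ and let $q=(1+\epsilon)\Lambda m$. The function $V_x(r)e^{-q\ell(r)}$ is upper semi-continuous and tends to zero, so it attains its maximum over $[\kappa\eta,\infty)$ at some $r_*$. Since $D(x)>q$, this maximum exceeds its value at every $\rho\in(0,\eta]$. By Lemma B.1,
$$V_x(\rho)\le V_x(r_*)\,e^{-(1+\epsilon)(t(2r_*)-t(\rho/2))}.$$
With $j=\lfloor t(2r_*)-a'\rfloor$ we have $r_*\le\rho_j$, and hence
$$V_x(\rho)\le V_x(\rho_j)\,e^{-(1+\epsilon)(a'+j-t(\rho/2))}\qquad(0<\rho\le\eta).\tag{4}$$
Let $E_j$ be the set of $x\in F$ satisfying (4). For $x\in E_j$,
$$\int_{T_x}e^{-t(\|x-x'\|/2)}\mu(dx')\le V_x(\rho_j)\,e^{-(1+\epsilon)(a'+j)}\int_0^\infty e^{-u+(1+\epsilon)\min\{u,a\}}du.$$
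The last integral is at most $2e^{\epsilon a}/\epsilon$. Thus Proposition A.3 applies with $b_j=(2e/\epsilon)e^{-\epsilon(a'-a+j)}$, and gives
$$\mathbb P[(X,X')\in T]\le15\,\epsilon^{-4/3}e^{-\epsilon mg/3}\le\Delta_m^2.$$

For any estimator, the triangle inequality gives $\pi(F\cap B(\hat X,\eta/2))^2\le\pi^{\otimes2}(T)$. By Jensen's inequality,
$$\mathbb P[X\in F,\ \|\hat X-X\|\le\eta/2]\le\sqrt{\mathbb P[(X,X')\in T]},\tag{5}$$
which completes the proof. ∎

**The case $\sigma=0$.** For every $\sigma>0$,
$$\log(r/\rho)-\tfrac12\log(1+\sigma^2/\rho^2)\le\ell(r)-\ell(\rho)\le\log(r/\rho).$$
Since $r/\rho\ge\kappa$, it follows that $D(x)$ converges to its noiseless value as $\sigma\downarrow0$. So do $g$, $\Lambda$ and $\Delta_m$. The inequalities defining $G$ and $F$ are strict, so the noiseless sets are contained in their noisy counterparts up to sets of vanishing mass.

For part (1), add a small amount of noise to $Y$ and use the bound $(\sqrt3/2)\Delta_m$ proved above.

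For part (2), we may assume that the estimator is deterministic. By Lusin's theorem it agrees with a continuous function outside a set of arbitrarily small probability under the law of $(A,AX)$. Apply the noisy bound to this continuous estimator and let $\sigma\downarrow0$. As the condition $\|\hat X-X\|<\eta/2$ is open, Fatou's lemma gives the result. ∎

**Proof of Corollary 3** (1) Apply Theorem 2 with $\epsilon/4$ in place of $\epsilon$. Since $g\ge\log(\kappa/\sqrt2)$, we may choose $\kappa_0$ of the stated size so that $\Lambda\le1+\epsilon/4$ and $\Delta_m\le\delta'$ for all $m\ge1$. If $m=\lfloor(1+\epsilon)D_\delta\rfloor+1$ then $\{D\le D_\delta\}\subset G$, which gives the upper bound. If $m<(1-\epsilon)D_\delta$ then $(1+\epsilon/4)\Lambda m<D_\delta$. Hence $\mu(F)>\delta$, which gives the lower bound.

(2) Take $\epsilon=1/2$, so that $\Delta_m\le\delta/2$ for $m\ge m_0$. For $m=\lfloor12D_\delta\rfloor+m_0$ we have $\{D\le D_\delta\}\subset G$, which gives the upper bound. If $m=m^*(\eta/3,\delta/2)+m_0$ were less than $D_\delta/9$, then $\mu(F)>\delta$. Every estimator using $m$ measurements would then have error above $\eta/3$ with probability greater than $\delta/2$, a contradiction. ∎

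## Appendix C. Analysis of the nearest neighbour decoder

The following standard averaging inequality handles the mismatch between $\mu$ and $\nu$.

**Lemma C.1** *Let $\alpha,\beta$ be Borel measures of mass at most one. For $r,\lambda>0$,*
$$\alpha\{x:\beta(B(x,r))>\lambda\,\alpha(B(x,2r))\}\le1/\lambda.$$

**Proof** If $x\in B(z,r)$ then $B(z,r)\subset B(x,2r)$. Hence
$$\int\frac{\beta(B(x,r))}{\alpha(B(x,2r))}\alpha(dx)=\int\int_{B(z,r)}\frac{\alpha(dx)}{\alpha(B(x,2r))}\,\beta(dz)\le1,$$
and Markov's inequality applies. ∎

**Proof of Theorem 4** Put $q=(1-\epsilon)m$. For $j\ge0$ let $r_j=2^j\kappa\eta$, $\rho_j=2^{-j}\eta$ and $\lambda_j=(2^j\kappa)^{\epsilon m}$. Note that $\sum_j1/\lambda_j\le(2/\epsilon)\kappa^{-\epsilon m}$.

Restrict the coupling to pairs within distance $\sigma$, and let $\mu'\le\mu$ be the first marginal of the restriction. It has mass at least $1-\delta_0$, and $\mu'(B(x,r))\le\nu(B(x,r+\sigma))$ for all $x$ and $r$. By Lemma C.1, outside a set of $\mu$-mass at most $\delta_0+(4/\epsilon)\kappa^{-\epsilon m}$,
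$$\nu(B(x,2r_j))\le\lambda_jV_x(4r_j),\qquad V_x(\rho_j)\le\lambda_j\,\mu'(B(x,2\rho_j))\qquad(j\ge0).\tag{6}$$
We condition on $X=x$, where $x$ satisfies (6) and $D(x)<(1-4\epsilon)m$.

*Step 1: the mass of distant samples.* Choose $\rho\le\eta$ for which the supremum in Definition 4.1 is less than $(1-4\epsilon)m$. Let $i$ be the largest index with $\rho_i\ge\max\{\rho,\sigma\}$. Then $\ell(r)-\ell(\rho)\le\log(3r/\rho_i)$ for $r\ge\kappa\eta$, so
$$V_x(r)\le(3r/\rho_i)^{(1-4\epsilon)m}\,V_x(\rho_i).$$
Let $p=\nu(B(x,3\rho_i))$. By (6), $p\ge V_x(\rho_i)/\lambda_i>0$. Since $\lambda_i\lambda_j\le(r_j/\rho_i)^{2\epsilon m}$, (6) also gives
$$\nu(B(x,2r_j))\le12^m(r_j/\rho_i)^{(1-2\epsilon)m}\,p.$$
Summing over the shells $r_j<\|x-x'\|\le2r_j$, we obtain
$$M:=\int_{\|x-x'\|>\kappa\eta}\|x-x'\|^{-q}\,\nu(dx')\le12^m\,p\,\rho_i^{-q}\,\frac2\epsilon\,\kappa^{-\epsilon m}.\tag{7}$$

*Step 2: some nearby sample has a low score.* Whatever the noise,
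$$n\|A(x-X_n)\|^q\le S_n\le n\big(4\sigma+\|A(x-X_n)\|\big)^q.$$
Let $N$ be the first index with $X_N\in B(x,3\rho_i)$. It has mean $1/p$ and is independent of $(X_N,A)$. Since $\mathbb E(\chi_m^2)^m\le(3m)^m$, the $L^{2m}$ norm of $\|Av\|$ is at most $\sqrt3\|v\|$. Therefore $\mathbb E S_N\le(10\rho_i)^q/p$.

*Step 3: distant samples have high scores.* For $v\ne0$, the density of $Av/\|v\|$ is at most $(m/2\pi)^{m/2}$. The unit ball of $\mathbb R^m$ has volume at most $(2\pi e/m)^{m/2}$. Hence $\mathbb P[\|Av\|\le u\|v\|]\le(\sqrt e\,u)^m$, and integration gives
$$\mathbb E\|Av\|^{-q}\le\frac{m}{m-q}\,e^{q/2}\|v\|^{-q}=\frac{e^{q/2}}{\epsilon}\|v\|^{-q}.$$
For $s>0$, the probability that some sample outside $B(x,\kappa\eta)$ has score at most $s$ is therefore at most
$$\sum_{n\ge1}\mathbb P\big[\|x-X_1\|>\kappa\eta,\ s\|A(x-X_1)\|^{-q}\ge n\big]\le s\,e^{q/2}M/\epsilon.$$

The decoder can fail only if this happens or if $S_N>s$. The latter has probability at most $(10\rho_i)^q/(ps)$. Optimising over $s$ and using (7), the conditional probability of failure is at most
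$$2\Big(\frac{(10\rho_i)^q\,e^{q/2}M}{p\,\epsilon}\Big)^{1/2}\le\frac3\epsilon\big(200\,\kappa^{-\epsilon}\big)^{m/2}.$$
Adding the mass of the set where (6) fails completes the proof. ∎

## Appendix D. Analysis of general encoders

**Proof of Theorem 5** We define $\varphi$, $p$, $\pi$ and $X'$ as in Appendix A, now for $Y=f(X)+\xi$. For $j\ge0$ put
$$u_j=2^j\kappa/\sqrt2,\qquad r_j=2^{j+1}\kappa\eta,\qquad s_j=u_j^{1+\epsilon/2}\eta/e.$$
Since $\kappa\ge8$, we have $s_j^2\ge2\eta^2$.

Let $F=\{D>(1+\epsilon)k\}$. Take $\rho=\eta$ in Definition 4.1, use $\ell(r)-\ell(\eta)\ge\log(r/(\sqrt2\eta))$, and round $r$ up to the next $r_j$. This shows that $F$ is covered by the sets
$$E_j=\big\{x\in\operatorname{supp}\mu:V_x(r_j)\ge u_j^{(1+\epsilon)k}\,V_x(\eta)\big\}.$$

Let $H_j$ be the event that the $\mu$-average of $\|f(X)-f(x')\|^2$ over $x'\in B(X,r_j)$ is at most $s_j^2$. By Markov's inequality, it fails with probability at most $L^2r_j^2/s_j^2=8e^2L^2u_j^{-\epsilon}$.

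Let $\psi_j$ be the density of $N(0,(s_j^2/k)I_k)$ and let $p_j(y)=\int\psi_j(y-f(x))\mu(dx)$. Restrict this integral to $B(X,r_j)$, and apply Jensen's inequality together with $\|\xi+v\|^2\le2\|\xi\|^2+2\|v\|^2$. On $H_j$ we get
$$p_j(Y)\ge V_X(r_j)\Big(\frac{k}{2\pi s_j^2}\Big)^{k/2}e^{-k\|\xi\|^2/s_j^2-k}\ge V_X(r_j)\,u_j^{-(1+\epsilon/2)k}\,\varphi(\xi).$$

The averaged likelihood ratio
$$Q=\frac1{V_X(\eta)}\int_{B(X,\eta)}\frac{\varphi(Y-f(x'))}{\varphi(\xi)}\,\mu(dx')$$
has mean one, as does $p_j(Y)/p(Y)$. On $H_j\cap\{X\in E_j\}$,
$$\pi(B(X,\eta))=\frac{Q\,V_X(\eta)\,\varphi(\xi)}{p(Y)}\le u_j^{-\epsilon k/2}\,Q\,\frac{p_j(Y)}{p(Y)}.$$
The left side is at most one, so it is bounded by the square root of the right side. The Cauchy–Schwarz inequality now gives
$$\mathbb P[X\in F,\ \|X-X'\|\le\eta]\le\sum_{j\ge0}\big(u_j^{-\epsilon/4}+8e^2L^2u_j^{-\epsilon}\big)\le61L^2(1+6/\epsilon)(\kappa/2)^{-\epsilon/4}.$$
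Inequality (5) holds for any observation model, and the theorem follows. ∎

**Proof of Corollary 6** Each bound is trivial if its failure probability is at least one, so assume otherwise.

For the first bound take $\kappa=8$. Theorem 5, with a parameter of order $\log(2L/\delta)$ in place of $\epsilon$, gives $D_{2\delta}=O(k\log(2L/\delta))$. Now apply Corollary 3 (2).

For the second, Theorem 5 with $\epsilon/3$ gives $D_{\delta+\delta'/2}\le(1+\epsilon/3)k$ for $\kappa$ of the stated size. Apply Corollary 3 (1) with $\epsilon/3$ and $\delta'/2$, noting that $(1+\epsilon/3)^2\le1+\epsilon$. ∎
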